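# The Price of Parameter Drift in Misspecified Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Takemura et al. (2021) proved $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ regret for $K$-armed linear contextual bandits with an unknown approximation error $\varepsilon$. We ask how far the factor $\sqrt d$ can be reduced when the error comes from drift. The arms lie in the unit ball of a known norm, and the parameter moves arbitrarily within a dual ball of radius $\varepsilon$.

For oblivious instances with bounded rewards, we give an algorithm that does not know $\varepsilon$ and replaces $\sqrt d$ by $D$, the largest distance from Euclidean space of a subspace spanned by $K$ arms. In particular, Euclidean drift is amplified only polylogarithmically.

Conversely, for $T\ge d^4$, a guarantee $A\sqrt{dT}+B\varepsilon T$ with $A,B\geq1$ requires $AB=\tilde\Omega(\min(K,d)^{|1/p-1/2|})$ for $\ell_p$ arms, even if $\varepsilon$ is known. This matches the algorithm up to logarithmic factors. The bounds also match for every symmetric norm when $K\ge d$. For arbitrary norms we prove $AB=\tilde\Omega(\sqrt D)$.

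## 1 INTRODUCTION

In a linear contextual bandit, a learner is shown $K$ vectors in $\mathbb R^d$, called arms, in each of $T$ rounds. It plays one and receives a noisy reward whose mean is a fixed linear function of that arm. In the misspecified version, the mean need only be within $\varepsilon$ of such a function. Takemura et al. (2021) showed that a variant of SupLinUCB has regret $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ without knowing $\varepsilon$. Throughout, $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $d$ and $T$.

Their motivating example is a reward function that changes over time. The simplest case is *drift*: round $t$ is exactly linear, with a parameter $\theta_t$ close to a fixed $\theta$. Hu et al. (2026) apply the result of Takemura et al. in this way and inherit the factor $\sqrt d$. However, the lower bound usually quoted for that factor (Lattimore et al., 2020) does not cover drift. Its reward function is nonlinear, and it needs about $T$ arms to force regret linear in $T$.

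We show that the price of drift depends on the norm in which it is measured. Table 1 summarizes the results.

**Table 1: Regret under drift of radius $\varepsilon$**, with $n=\min(K,d)$. Our results concern oblivious instances with bounded rewards. The lower bounds apply to guarantees $A\sqrt{dT}+B\varepsilon T$ with $A,B\geq1$ and $T\ge d^4$.

| Norm of the arms | Upper bound | Lower bound on $AB$ |
|---|---|---|
| Any (Takemura et al., 2021) | $\tilde O(\sqrt{dT\log K}+\sqrt d\,\varepsilon T)$ | |
| Any, known $\varepsilon$ (Foster and Rakhlin, 2020) | $\tilde O(\sqrt{dKT}+\sqrt K\varepsilon T)$ | |
| $\ell_2$ (**this work**) | $\tilde O(\sqrt{dT\log K}+\varepsilon T)$ | |
| $\ell_p$ (**this work**) | $\tilde O(\sqrt{dT\log K}+n^{\lvert 1/p-1/2\rvert}\varepsilon T)$ | $\tilde\Omega(n^{\lvert 1/p-1/2\rvert})$ |
| Symmetric, $K\ge d$ (**this work**) | $\tilde O(\sqrt{dT\log K}+D\varepsilon T)$ | $\tilde\Omega(D)$ |
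| Any (**this work**) | $\tilde O(\sqrt{dT\log K}+D\varepsilon T)$ | $\tilde\Omega(\sqrt D)$ |

For $\ell_1$ and $\ell_\infty$ arms, the factor $\sqrt d$ cannot be improved beyond logarithms without harming the first term. This holds with only $d$ arms, exactly linear rewards in every round, and a parameter that changes fewer than $d$ times. For Euclidean arms, a polynomial-time algorithm removes the factor. In general, polylogarithmic amplification is compatible with a near-optimal first term exactly when $D$ is polylogarithmic, provided that $K$ and $T\ge d^4$ are polynomial in $d$.

The algorithm splits each arm into $O(\log d)$ components, according to how easily the current round's error can imitate them, and estimates each component with its own regression. It handles any error that is bounded in a known Hilbert norm, and that norm may change from round to round. The lower bound reuses one set of drift directions across many phases. In each phase, the drift cancels all the information that the features would carry between arms.

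## 2 RELATED WORK

Du et al. (2020) and Lattimore et al. (2020) obtained amplification from nearly orthogonal features. Our lower bound combines their construction with the division of coordinates and rounds into blocks used by Chu et al. (2011). Ghosh et al. (2017) showed that optimality on linear instances can force linear regret on misspecified ones. Foster et al. (2020) adapt to unknown misspecification and pay $\sqrt K$ or $\sqrt d$. Maran and Szepesvári (2026) obtain polylogarithmic amplification for certain kernel models. They restrict the model class, whereas we restrict the error and allow arbitrary features.

Three known results delimit the question.

- If the arms are fixed, adversarial linear bandit algorithms (Bubeck et al., 2012) have expected regret $O(\sqrt{dT\log K})+2\varepsilon T$ under drift in any norm. Our lower bound therefore needs changing arms.
- EXP4 (Auer et al., 2002), run on a net of linear policies, has regret $\tilde O(\sqrt{dKT})+2\varepsilon T$. A lower bound must therefore constrain $A$ and $B$ jointly.
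- Jin (2026) showed that adaptively chosen arms rule out $\tilde O(\sqrt{dT\log K})$ regret even when $\varepsilon=0$. Our upper bound therefore cannot extend to such arms.

The stages of our algorithm come from Auer (2002) and Chu et al. (2011). Letting elimination lose a little at each stage, so that $\varepsilon$ is not needed, is the idea of Takemura et al. (2021). Each of our regressions is a random-effects regression, a model that Zhu and Kveton (2022) used for robust bandits. Estimating each direction by a robust mean follows Catoni (2012) and Camilleri et al. (2021). Lemma 4 adapts the usual telescoping argument for online ridge regression (Azoury and Warmuth, 2001).

## 3 PROBLEM SETTING

We write $|\cdot|$ for the Euclidean norm and $\|x\|_V=\sqrt{x^\top Vx}$. The letter $c$ denotes positive absolute constants. Let $K\geq2$ and $n=\min(K,d)$.

In round $t$, the learner sees arms $x_t(1),\dots,x_t(K)\in\mathbb R^d$, chooses $i_t$, and observes $r_t(i_t)$. With $\mu_t(i)=\mathbb E[r_t(i)]$, the regret is
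$$R(T)=\sum_{t\in[T]}\Big(\max_i\mu_t(i)-\mu_t(i_t)\Big).$$

**Assumption 1** (oblivious instance). All vectors shown to the learner and all reward distributions are fixed in advance. Rewards lie in $[-1,1]$ and are independent across rounds.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, known to the learner, with dual norm $\|\cdot\|_*$.

**Assumption 2** (drift of radius $\varepsilon$). For all $t$ and $i$, we have $\|x_t(i)\|\le1$ and $\mu_t(i)=\theta_t^\top x_t(i)$. There is $\theta$ with $\|\theta\|_*\le1$ and $\|\theta_t-\theta\|_*\le\varepsilon$ for all $t$.

Such an instance has approximation error at most $\varepsilon$ in the sense of Takemura et al.

Let $D$ be the least number such that every subspace $F$ of dimension at most $K$ has a linear map $P:F\to\mathbb R^{\dim F}$ with
$$|Px|\le\|x\|\le D|Px|\qquad(x\in F).\tag{1}$$
Thus $D$ is the largest Banach–Mazur distance from such a subspace to Euclidean space. John's theorem gives $D\le\sqrt n$. For $\ell_p$, Lewis (1978) proved $D\le n^{|1/p-1/2|}$. By John's theorem we may also change coordinates so that
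$$|x|\le\|x\|\le\sqrt d\,|x|,\qquad\text{and hence}\qquad\|\theta\|_*\le|\theta|\le\sqrt d\,\|\theta\|_*.\tag{2}$$

The algorithm works in a more general model.

**Assumption 3** (Hilbertian error). Each arm is shown together with an auxiliary vector $\phi_t(i)$, of any finite dimension, with $|\phi_t(i)|\le1$. The means satisfy
$$\mu_t(i)=\theta^\top x_t(i)+u_t^\top\phi_t(i)+\xi_t(i),$$
where $|x_t(i)|\le L$, $|\theta|\le M$, $|u_t|\le\kappa$ and $|\xi_t(i)|\le\zeta$. The learner knows $L$ and $M$, but not $\kappa$ or $\zeta$.

## 4 PROPOSED ALGORITHM

Let $J=\lceil\log_4d\rceil$. Fix a round, a set $I$ of its arms, and a distribution $p$ on $I$. For $f\in\mathbb R^I$ and a *level* $j\in[J]$, define
$$N_j(f)^2=\min_v\Big\{\sum_{i\in I}p_i\big(f(i)-v^\top\phi(i)\big)^2+4^{-j}|v|^2\Big\},$$
and let $v_j(f)$ be the minimizer. At level $0$, put $v_0(f)=0$ and $N_0(f)^2=\sum_ip_if(i)^2$. Each $v_j$ is linear. Hence $N_j$ is the seminorm of a positive semidefinite bilinear form $\langle\cdot,\cdot\rangle_j$.

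Write $Xb=(b^\top x(i))_{i\in I}$ and $\Phi u=(u^\top\phi(i))_{i\in I}$. Define vectors $z_j(i)$ and symmetric matrices $W_j$ by
$$b^\top z_j(i)=b^\top x(i)-v_j(Xb)^\top\phi(i),\qquad b^\top W_jb=N_j(Xb)^2\qquad(b\in\mathbb R^d).$$
Put $y_j(i)=z_j(i)-z_{j+1}(i)$ for $j<J$, and $y_J(i)=z_J(i)$. Since $z_0(i)=x(i)$, we have
$$x(i)=\sum_{j=0}^Jy_j(i).$$

**Lemma 1.** The following hold.

(a) $\sum_ip_iz_j(i)z_j(i)^\top\preceq W_j$, and $W_J\preceq\dots\preceq W_0\preceq L^2\mathrm{Id}$.

(b) $\langle Xb,f\rangle_j=b^\top\sum_ip_iz_j(i)f(i)$.

(c) $N_j(f)\le\max_i|f(i)|$ and $N_j(\Phi u)\le2^{-j}|u|$.

(d) $|b^\top y_j(i)|\le3\cdot2^jN_j(Xb)$ for all $j<J$ and all $i\in I$.

*Proof.* For (a), drop the penalty term, and note that $N_j$ is nonincreasing in $j$.

Part (b) is immediate for $j=0$. For $j\ge1$, let $\tilde g=g-\Phi v_j(g)$. The normal equation is $\sum_ip_i\tilde g(i)\phi(i)=4^{-j}v_j(g)$. It gives
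$$\langle g,f\rangle_j=\sum_ip_i\tilde g(i)\tilde f(i)+4^{-j}v_j(g)^\top v_j(f)=\sum_ip_i\tilde g(i)f(i).$$
Now take $g=Xb$.

For (c), take $v=0$ and $v=u$, respectively. At level $0$, the second bound follows from the first.

For (d), we have $b^\top y_j(i)=(v_{j+1}(Xb)-v_j(Xb))^\top\phi(i)$. Apply $|v_j(f)|\le2^jN_j(f)$ and $N_{j+1}\le N_j$. □

The factors $2^{-j}$ in (c) and $2^j$ in (d) will cancel, and this is what removes the amplification. The next lemma supplies one distribution that serves all levels.

**Lemma 2.** Let $V_0,\dots,V_J$ be positive definite, let $w>0$, and put $G(p)=\sum_j\operatorname{tr}(V_j^{-1}W_j)$. There is a distribution $p$ with
$$\sum_{j=0}^J\|z_j(i)\|_{V_j^{-1}}^2\le G(p)+w^2\qquad\text{for all }i\in I.\tag{3}$$

*Proof.* Write $V_j^{-1}=\sum_{l}b_{jl}b_{jl}^\top$, so that $G(p)=\sum_{j,l}N_j(Xb_{jl})^2$. Each summand is a minimum of affine functions of $p$, and its minimizer is smooth in $p$. Thus $G$ is concave, and $g_i=\partial G/\partial p_i$ equals the left side of (3). Lemma 1(a) gives $\sum_ip_ig_i\le G(p)$. It therefore suffices that
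$$\max_ig_i-\sum_ip_ig_i\le w^2.$$
This difference is zero at a maximizer of $G$. □

We use the parameters
$$\lambda=M^{-2},\qquad\Gamma=(J+1)d\log(e+TL^2M^2),\qquad S=\lfloor\log_4(T/\Gamma)\rfloor,\qquad\ell=\log(4KST/\delta),$$
$$w_s=2^{-s},\qquad\pi_s=\frac{\Gamma}{w_s^2T},\qquad\omega_s=3\sqrt{J+1}\,w_s,\qquad\gamma_s=3\omega_s\sqrt\ell.$$
If $T<4\Gamma$, the algorithm plays arbitrarily. Otherwise $S\ge1$, and $\pi_s\le1$ for $s\in[S]$.

Stage $s$ keeps matrices $V_{s,0},\dots,V_{s,J}$ and a list $\mathcal H_s$ of samples. It estimates the mean of a current arm by
$$\hat\mu_{t,s}(i)=\sum_{(r,z'_0,\dots,z'_J)\in\mathcal H_s}\operatorname{clip}_s\Big(r\sum_{j=0}^Jy_j(i)^\top V_{s,j}^{-1}z'_j\Big),\tag{4}$$
where $\operatorname{clip}_s$ is the projection onto $[-\omega_s/\sqrt\ell,\ \omega_s/\sqrt\ell]$.

**Algorithm 1.** Initialize $V_{s,j}=\lambda\,\mathrm{Id}$ and $\mathcal H_s=\emptyset$. In round $t$, set $I_{t,1}=[K]$ and do the following for $s=1,\dots,S$.

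1. Find $p$ on $I_{t,s}$ satisfying (3) for the matrices $V_{s,j}$ and $w=w_s$. Compute the corresponding $z_j,y_j,W_j$.
2. If $G(p)>w_s^2$, call the round *uncertain* at stage $s$ and set $\rho=1$. Otherwise call it *confident*, set $\rho=\pi_s$, and compute (4) for all $i\in I_{t,s}$.
3. Add $\rho W_j$ to $V_{s,j}$ for every $j$.
4. With probability $\rho$, play $i_t\sim p$, append $(r_t(i_t),z_0(i_t),\dots,z_J(i_t))$ to $\mathcal H_s$, and end the round.
5. Otherwise set $I_{t,s+1}=\{i\in I_{t,s}:\hat\mu_{t,s}(i)\ge\max_{i'\in I_{t,s}}\hat\mu_{t,s}(i')-2\gamma_s\}$.

If no stage plays, play any arm of $I_{t,S+1}$ and discard its reward.

The difference in the proof of Lemma 2 is the Frank–Wolfe gap of $G$. Since $4^J\le4d$ and $V_{s,j}\succeq\lambda\,\mathrm{Id}$, the gradient of $G$ has a Lipschitz constant polynomial in $d$, $K$ and $LM$. Step 1 therefore takes polynomially many Frank–Wolfe iterations (Jaggi, 2013). The whole algorithm uses a number of arithmetic operations polynomial in $d$, $K$, $T$, $LM$ and the dimension of the auxiliary vectors.

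## 5 REGRET ANALYSIS

Let $\Lambda=\log(e+d+T+LM)$.

**Theorem 1.** Under Assumptions 1 and 3, for $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$R(T)=O\Big(\Lambda^{3/2}\sqrt{dT\log(KT/\delta)}+\Lambda^2\kappa T+\Lambda^{5/2}\zeta\sqrt d\,T\Big).$$

Taking $\kappa=0$ recovers the rate of Takemura et al. for bounded rewards. The Hilbertian part of the error carries no polynomial factor in any dimension.

**Corollary 1.** Under Assumptions 1 and 2, an algorithm that does not know $\varepsilon$ satisfies, with probability at least $1-\delta$,
$$R(T)=\tilde O\big(\sqrt{dT\log(K/\delta)}+D\varepsilon T\big).$$
For the Euclidean norm, $D=1$ and the algorithm runs in polynomial time.

*Proof.* By (2), we may take $L=1$ and $M=\sqrt d$. Let $P_t$ satisfy (1) on the span of the arms of round $t$, and put $\phi_t(i)=P_tx_t(i)$. On that span, $|(\theta_t-\theta)^\top x|\le D\varepsilon|P_tx|$. Hence $(\theta_t-\theta)^\top x=u_t^\top P_tx$ for some $u_t$ with $|u_t|\le D\varepsilon$. Apply Theorem 1 with $\kappa=D\varepsilon$ and $\zeta=0$. For the Euclidean norm, simply take $\phi_t(i)=x_t(i)$. □

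To prove Theorem 1, we split the regret into the cost of exploration, the cost of the final choice, and the accumulated bias. Takemura et al. bound the bias separately in every round. We bound its sum over the rounds. This is possible because the algorithm keeps sampling at a low rate even when it is confident, so a bias that persists gets corrected.

We first describe the conditioning. Give each pair $(t,s)$ its own random seed and its own independent copy of the reward vector of round $t$. The copy is used if stage $s$ plays in round $t$. This does not change the law of the interaction.

Now fix $s$ and condition on the seeds and rewards of all stages below $s$. Those stages never use data from later stages. Hence the set $\Psi$ of rounds that reach stage $s$ is fixed, as are the sets $I_{t,s}$. Step 3 does not depend on the outcome of step 4, so all distributions, rates and matrices of stage $s$ are fixed as well. The outcomes of step 4 are independent across $t\in\Psi$.

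Sections 5.1–5.3 use this conditioning and omit the index $s$. We write $\rho_t,p_t,N_{t,j}$ and so on for the objects of round $t$, and $V_{t,j}$ for the matrix before its update in that round. Let $\mathcal C\subseteq\Psi$ be the set of confident rounds. Sums over $\tau<t$ range over $\Psi$.

### 5.1 Bound of the Exploration Mass

**Lemma 3.** $\sum_{t\in\Psi}\rho_t\le3\Gamma/w^2=3\pi T$.

*Proof.* By Lemma 1(a), the potential $\sum_j\log\det V_{t,j}$ increases by at most $\Gamma$ in total. In an uncertain round it increases by at least
$$\sum_j\log\big(1+\operatorname{tr}(V_{t,j}^{-1}W_{t,j})\big)\ge\log(1+w^2)\ge w^2/2.$$
So there are at most $2\Gamma/w^2$ uncertain rounds. The confident rounds contribute at most $\pi T=\Gamma/w^2$. □

### 5.2 Bound of the Bias

For a sequence $f=(f_\tau)_{\tau\in\Psi}$ of functions on the arms, define
$$b_{t,j}(f)=V_{t,j}^{-1}\sum_{\tau<t}\rho_\tau\sum_ip_{\tau,i}\,z_{\tau,j}(i)f_\tau(i).$$

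**Lemma 4.** Suppose that $N_{\tau,j}(f_\tau)\le\sigma$ for all $\tau\in\Psi$. Then
$$\|b_{t,j}(f)\|_{V_{t,j}}\le\frac{\sigma\sqrt{3\Gamma}}{w}\quad(t\in\Psi),\qquad\sum_{t\in\mathcal C}N_{t,j}\big(X_tb_{t,j}(f)\big)\le4\sigma T.$$

*Proof.* Omit $j$, and let
$$Q_t(b)=\lambda|b|^2+\sum_{\tau<t}\rho_\tau N_\tau(f_\tau-X_\tau b)^2.$$
By Lemma 1(b), $b_t=b_t(f)$ minimizes $Q_t$, and $Q_t(b)=\min Q_t+\|b-b_t\|_{V_t}^2$. Lemma 3 gives $Q_t(0)\le3\Gamma\sigma^2/w^2$, which proves the first claim.

In a confident round, $\operatorname{tr}(V_t^{-1}W_t)\le1$, so $\pi W_t\preceq V_t$. Therefore
$$\begin{aligned}\min Q_{t+1}-\min Q_t&\ge\pi\min_b\big\{N_t(X_t(b-b_t))^2+N_t(f_t-X_tb)^2\big\}\\&\ge\frac\pi2N_t(f_t-X_tb_t)^2.\end{aligned}$$
The increments in all other rounds are nonnegative, and $\min Q_{T+1}\le Q_{T+1}(0)\le3\pi T\sigma^2$. Hence $\sum_{t\in\mathcal C}N_t(f_t-X_tb_t)^2\le6T\sigma^2$. The Cauchy–Schwarz and triangle inequalities give $\sum_{t\in\mathcal C}N_t(X_tb_t)\le(\sqrt6+1)\sigma T$. □

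In a confident round, the right side of (3) is at most $2w^2$. Lemma 1(a) gives $V_{t,j}^{-1}\preceq V_{t,j+1}^{-1}$. Thus, for $t\in\mathcal C$ and $i\in I_t$,
$$\sum_j\|y_{t,j}(i)\|_{V_{t,j}^{-1}}\le2\sum_j\|z_{t,j}(i)\|_{V_{t,j}^{-1}}\le2\sqrt{2(J+1)}\,w\le\omega.\tag{5}$$

The expectation of (4) without clipping is
$$\bar\mu_t(i)=\sum_jy_{t,j}(i)^\top b_{t,j}(\mu).$$
Put $\bar\beta=7\sqrt{(J+1)\Gamma}\,\zeta+(4\sqrt{\Gamma/d}+12J)\kappa$.

**Lemma 5.** There are $\beta_t\ge0$ with $\sum_{t\in\mathcal C}\beta_t\le\bar\beta T$ such that $|\bar\mu_t(i)-\mu_t(i)|\le\omega+\beta_t$ for all $t\in\mathcal C$ and $i\in I_t$.

*Proof.* Write $\mu_\tau=X_\tau\theta+e_\tau+\xi_\tau$, where $e_\tau=\Phi_\tau u_\tau$. The map $b_{t,j}$ is linear, so we treat the three parts separately.

First, $b_{t,j}(X\theta)=\theta-\lambda V_{t,j}^{-1}\theta$, and $\|\lambda V_{t,j}^{-1}\theta\|_{V_{t,j}}\le\sqrt\lambda M=1$. By (5), this part contributes $\theta^\top x_t(i)$ up to an error of at most $\omega$.

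Second, Lemma 1(c), Lemma 4 and (5) bound the contribution of $\xi$ by
$$\omega\zeta\sqrt{3\Gamma}/w\le6\sqrt{(J+1)\Gamma}\,\zeta.$$

Third, by Lemma 1(c), Lemma 4 applies to $e$ at level $j$ with $\sigma=2^{-j}\kappa$. Since $\|y_{t,J}(i)\|_{V_{t,J}^{-1}}\le\sqrt2w$, level $J$ contributes at most $\sqrt{6\Gamma}\,2^{-J}\kappa\le\sqrt{6\Gamma/d}\,\kappa$. By Lemma 1(d), a level $j<J$ contributes at most $3\cdot2^jN_{t,j}(X_tb_{t,j}(e))$.

Finally, $|\mu_t(i)-\theta^\top x_t(i)|\le\kappa+\zeta$. We may therefore take
$$\beta_t=7\sqrt{(J+1)\Gamma}\,\zeta+4\sqrt{\Gamma/d}\,\kappa+\sum_{j<J}3\cdot2^jN_{t,j}\big(X_tb_{t,j}(e)\big).$$
By Lemma 4, each of the last $J$ terms sums over $\mathcal C$ to at most $3\cdot2^j\cdot4\cdot2^{-j}\kappa T=12\kappa T$. □

### 5.3 Bound of the Estimation Error

**Lemma 6.** For each $t\in\mathcal C$ and $i\in I_t$, with probability at least $1-2e^{-\ell}$,
$$|\hat\mu_t(i)-\mu_t(i)|\le\gamma+\beta_t.$$
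Moreover, with probability at least $1-e^{-\ell}$, the stage plays at most $6\Gamma/w^2+\ell$ times.

*Proof.* For $\tau<t$, let $Z_\tau$ be the unclipped summand of (4) if the stage played in round $\tau$, and zero otherwise. These variables are independent, and $\sum_\tau\mathbb EZ_\tau=\bar\mu_t(i)$. Lemma 1(a) gives
$$\sum_{\tau<t}\rho_\tau\sum_{i'}p_{\tau,i'}z_{\tau,j}(i')z_{\tau,j}(i')^\top\preceq V_{t,j}.$$
Rewards are bounded by one, so Minkowski's inequality and (5) yield $\sum_\tau\mathbb EZ_\tau^2\le\omega^2$.

If $[x]$ is the projection of a real number $x$ onto $[-1,1]$, then $e^{[x]}\le1+x+x^2$. With $a=\omega/\sqrt\ell$, it follows that
$$\mathbb E\exp\big(\pm(\hat\mu_t(i)-\bar\mu_t(i))/a\big)\le\exp(\omega^2/a^2)=e^\ell.$$
By Markov's inequality, $|\hat\mu_t(i)-\bar\mu_t(i)|\le2a\ell=2\omega\sqrt\ell$ except with probability $2e^{-\ell}$. Lemma 5 and $\ell\geq1$ give the first claim.

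The number $Y$ of plays is a sum of independent Bernoulli variables with means $\rho_t$. Thus $\mathbb Ee^Y\le\exp(2\sum_t\rho_t)$. Lemma 3 and Markov's inequality give the second claim. □

### 5.4 Bound of $R(T)$

*Proof of Theorem 1.* If $T<4\Gamma$ or $T<\ell$, the theorem follows from $R(T)\le2T$. Assume otherwise. By a union bound, the events of Lemma 6 hold for all stages, rounds and arms with probability at least $1-\delta$. We work on this event.

Let $\mu^*_{t,s}=\max_{i\in I_{t,s}}\mu_t(i)$. Suppose that round $t$ passes stage $s$, so that it is confident there. Every surviving arm satisfies
$$\mu_t(i)\ge\mu^*_{t,s}-4\gamma_s-2\beta_{t,s}.$$
If a best arm of $I_{t,s}$ is eliminated, its estimate is more than $2\gamma_s$ below that of a survivor. Whether or not this happens, we obtain
$$\mu^*_{t,s+1}\ge\mu^*_{t,s}-2\beta_{t,s}.$$
Consequently, playing any arm of $I_{t,s}$ costs at most
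$$\min\{2,4\gamma_{s-1}\}+2\sum_{s'<s}\beta_{t,s'}.$$
This also holds for $s=1$, because $\gamma_0\ge1$. Summing over the rounds gives
$$R(T)\le\underbrace{\sum_{s=1}^S\Big(\frac{24\gamma_{s-1}\Gamma}{w_s^2}+2\ell\Big)}_{\text{exploration}}+\underbrace{4\gamma_ST}_{\text{final choice}}+\underbrace{2S\bar\beta T}_{\text{bias}}.$$
We have $\frac12\sqrt{T/\Gamma}\le2^S\le\sqrt{T/\Gamma}$, so the first two terms are $O(\sqrt{(J+1)\Gamma T\ell}+S\ell)$. Substituting $J+1=O(\Lambda)$, $S=O(\Lambda)$, $\Gamma=O(d\Lambda^2)$, $\ell\le\sqrt{T\ell}$ and $\ell=O(\log(KT/\delta))$ completes the proof. □

## 6 LOWER BOUND

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 2.** Let $T\ge d^4$ and $A,B\ge1$. Suppose that for every $\varepsilon>0$ some algorithm, which may depend on $\varepsilon$ and on the norm, has
$$\mathbb E[R(T)]\le A\sqrt{dT}+B\varepsilon T$$
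on all instances satisfying Assumptions 1 and 2. Then the following hold.

(a) For the $\ell_p$ norm with $1\le p\le\infty$, $\ AB\ge c\,n^{|1/p-1/2|}/\sqrt{\log(2n)}$.

(b) For a symmetric norm and $K\ge d$, $\ AB\ge cD/\log^2(2d)$.

(c) For every norm, $\ AB\ge c\sqrt D/\log^4(2n)$.

Corollary 1 with $\delta=1/T$ gives such a guarantee with $A=\tilde O(\sqrt{\log K})$ and $B=\tilde O(D)$. Parts (a) and (b) are therefore tight up to factors polylogarithmic in $d$, $K$ and $T$.

The proof uses one parameter of the norm.

**Definition 1.** A pair $(k,h)$ with $h>0$ is *realizable* if, for every matrix $E\in[-h,h]^{k\times k}$, there are vectors $q_a,\nu_b$ with
$$\|q_a\|\le1,\qquad\|\nu_b\|_*\le1,\qquad\nu_b^\top q_a=E_{ab}\qquad(a,b\in[k]).$$
Let $U$ be the supremum of $h\sqrt k$ over realizable pairs with $k\le n$.

Realizability forces $h\le1$ and is preserved when $k$ decreases. The pair $(1,1)$ is always realizable, so $U\ge1$. We first bound $AB$ in terms of $U$, and then bound $U$.

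### 6.1 Bound of $AB$

**Lemma 7.** Let $(k,h)$ be realizable with $2\le k\le\min(K,d/4)$. Let $r\in[k]$ and $T\ge d^4$. There is $\varepsilon>0$ such that every algorithm has, on some instance satisfying Assumptions 1 and 2,
$$\mathbb E[R(T)]\ge\frac{\sqrt{k/r}}{128}\sqrt{dT}+\frac{h\sqrt r}{64\sqrt{\log k}}\,\varepsilon T.$$
In this instance, $\theta_t$ changes fewer than $d$ times.

*Proof.* Use coordinates satisfying (2), and let $\eta=2\sqrt{(\log k)/r}$. There are unit vectors $g_1,\dots,g_k\in\mathbb R^r$ with $|g_a^\top g_b|\le\eta$ for $a\ne b$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2/k^2$.

By realizability, choose $q_a$ and $\nu_b$ in the respective unit balls with
$$\nu_b^\top q_a=\frac h\eta\big(\mathbf 1\{a=b\}-g_a^\top g_b\big).$$
The orthogonal complement of these $2k$ vectors has dimension at least $d/2$. Let $m=\lfloor d/(2r)\rfloor\ge d/(4r)$. Choose Euclidean isometries $O_1,\dots,O_m$ from $\mathbb R^r$ into this complement, with mutually orthogonal ranges.

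Divide the rounds into $m$ phases of length $H=\lfloor T/m\rfloor\ge T/(2m)$. Leftover rounds repeat the last phase, and we ignore their regret. Put
$$\Delta=\tfrac14\sqrt{k/H},\qquad\varepsilon=2\Delta\eta/h.$$
Before the interaction, draw $b_1,\dots,b_m$ independently and uniformly from $[k]$, and let
$$\theta=2\Delta\sqrt d\sum_{j=1}^mO_jg_{b_j}.$$
In the rounds of phase $j$, set
$$x_t(a)=\tfrac12\big(q_a+O_jg_a/\sqrt d\big)\quad(a\in[k]),\qquad\theta_t=\theta+\varepsilon\nu_{b_j}.$$
The remaining $K-k$ arms are zero. Rewards take values in $\{-1,1\}$.

By (2), $\|x_t(a)\|\le1$ and
$$\|\theta\|_*\le2\Delta\sqrt{dm}\le\tfrac12m\sqrt{2kd/T}\le1.$$
This also shows that $\Delta\le1/2$. By orthogonality, the mean of arm $a\in[k]$ in phase $j$ is
$$\Delta g_a^\top g_{b_j}+\Delta\big(\mathbf 1\{a=b_j\}-g_a^\top g_{b_j}\big)=\Delta\,\mathbf 1\{a=b_j\}.$$
Both assumptions therefore hold. The arms do not depend on $b_1,\dots,b_m$.

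It remains to apply the standard multi-armed argument (Auer et al., 2002). Fix $j$ and all $b_{j'}$ with $j'\ne j$. Let $\mathbb P_b$ be the law of the interaction through phase $j$ when $b_j=b$. Let $\mathbb P_0$ be the law when all means in phase $j$ are zero. Let $Y_b$ count the plays of arm $b$ in that phase.

The reward distributions in earlier phases do not depend on $b_j$. Hence
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_b)=-\tfrac12\log(1-\Delta^2)\,\mathbb E_0Y_b\le\Delta^2\,\mathbb E_0Y_b.$$
Pinsker's inequality, Jensen's inequality and $\sum_bY_b\le H$ give
$$\frac1k\sum_b\mathbb E_bY_b\le\frac Hk+H\sqrt{\frac{\Delta^2H}{2k}}\le\frac{3H}4.$$
Each phase thus has average regret at least $\Delta H/4$. Some fixed choice of $b_1,\dots,b_m$ then has $\mathbb E[R(T)]\ge\Delta T/8$. Finally,
$$\frac{\Delta T}8\ge\frac{\sqrt{k/r}}{64}\sqrt{dT}\qquad\text{and}\qquad\frac{\Delta T}8=\frac{h\sqrt r}{32\sqrt{\log k}}\,\varepsilon T.$$
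Averaging these two relations proves the lemma. □

**Lemma 8.** Under the hypothesis of Theorem 2, $AB\ge cU/\sqrt{\log(2n)}$.

*Proof.* Let $(k_0,h)$ be realizable with $k_0\le n$. If $k_0<8$, then $AB\ge1\ge h\sqrt{k_0/8}$. Otherwise let $k=\lfloor k_0/4\rfloor\ge k_0/8$.

If $k\le(128A)^2$, then $AB\ge h\sqrt k/128$. If not, let $r$ be the largest integer strictly below $k/(128A)^2$. Then $r\ge k/(2(128A)^2)$ and $\sqrt{k/r}/128>A$. Lemma 7 forces
$$B\ge\frac{h\sqrt r}{64\sqrt{\log k}}\ge\frac{c\,h\sqrt k}{A\sqrt{\log k}}.$$
Taking the supremum over $(k_0,h)$ gives the claim. □

### 6.2 Bound of $U$

**Lemma 9.** Let $F$ be a subspace of $(\mathbb R^d,\|\cdot\|)$ of dimension at most $K$, and let $Y$ be $F$ or its dual. Suppose that $v_1,\dots,v_k$ in the unit ball of $Y$ satisfy
$$\Big\|\sum_i\alpha_iv_i\Big\|_Y\ge h\sum_i|\alpha_i|\qquad\text{for all }\alpha\in\mathbb R^k,\tag{6}$$
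where $h>0$. Then $U\ge h\sqrt k$.

*Proof.* The vectors are linearly independent, so $k\le n$. By (6) and the Hahn–Banach theorem, any assignment of values in $[-h,h]$ to the $v_i$ extends to a functional on $Y$ of norm at most one.

If $Y=F$, take $q_a=v_a$ and obtain $\nu_b\in F^*$ from column $b$ of $E$. If $Y=F^*$, take $\nu_b=v_b$ and obtain $q_a\in F^{**}=F$ from row $a$. In both cases, extend each $\nu_b$ to $\mathbb R^d$ without increasing its norm. □

For general norms we need three results from Banach space theory. Let $\mathsf g_i$ be independent standard Gaussian variables. The type 2 constant $T_2(Y)$ is the least number such that
$$\mathbb E\Big\|\sum_i\mathsf g_iv_i\Big\|_Y^2\le T_2(Y)^2\sum_i\|v_i\|_Y^2$$
for all finite families in $Y$.

- **(F1)** The Banach–Mazur distance from $F$ to Euclidean space is at most $T_2(F)T_2(F^*)$ (Kwapień, 1972; see Tomczak-Jaegermann, 1989).
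- **(F2)** If $\dim Y=m$, there are $v_1,\dots,v_m\in Y$ with $\sum_i\|v_i\|_Y^2=1$ and $\mathbb E\|\sum_i\mathsf g_iv_i\|_Y\ge cT_2(Y)$. This is the theorem of Tomczak-Jaegermann (1979), together with the equivalence of Gaussian moments.
- **(F3)** Suppose that $m$ vectors in the unit ball of $Y$ satisfy $\mathbb E\|\sum_i\mathsf g_iv_i\|_Y\ge\sigma m$. Then some $k$ of them satisfy (6), with $c\sigma\le h\le1$ and $h\sqrt k\,\log^{2.1}(2/h)\ge c\sigma\sqrt m$. This is Elton's theorem in the form due to Mendelson and Vershynin (2002, Theorem 4.3; 2003).

*Proof of Theorem 2.* By Lemma 8, it suffices to bound $U$ from below.

**(a)** Let $F$ be spanned by $n$ coordinate vectors. If $p\le2$, these vectors satisfy (6) in $F$ with $h=n^{1/p-1}$. If $p\ge2$, they satisfy (6) in $F^*$ with $h=n^{-1/p}$. In both cases, $U\ge n^{|1/p-1/2|}$.

**(b)** Let $\psi(m)$ be the norm of a sum of $m$ distinct coordinate vectors, and let $f(m)=\psi(m)/\sqrt m$. Among the $N=1+\lfloor\log_2d\rfloor$ powers of two in $[d]$, let $m_+$ maximize $f$ and let $m_-$ minimize it.

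For $x$ with nonincreasing nonnegative entries, put $a=\max_j2^{j/2}x_{2^j}$. Splitting the coordinates into dyadic blocks gives
$$a\le|x|\le\sqrt N\,a,\qquad f(m_-)\,a\le\|x\|\le Nf(m_+)\,a.$$
Hence $D\le N^{3/2}f(m_+)/f(m_-)$.

Averaging over the symmetries shows that, for every $x$ and every set $I$ of $m$ coordinates,
$$\|x\|\ge\frac{\psi(m)}m\sum_{i\in I}|x_i|.\tag{7}$$
Suppose that $m_+\ge m_-$. Take $k=m_+/m_-$ disjoint sets of $m_-$ coordinates, and normalize their indicator vectors. By (7), these vectors satisfy (6) with
$$h=\frac{\psi(m_+)\,m_-}{m_+\,\psi(m_-)}.$$
Therefore $U\ge f(m_+)/f(m_-)$.

Suppose instead that $m_+<m_-$. By (7), the dual norm of a sum of $m$ coordinate vectors is $m/\psi(m)$. The dual norm thus has $1/f$ in place of $f$, and the same construction in the dual gives the same bound. In either case, $U\ge D/N^{3/2}$.

**(c)** By (F1), there is a space $Y$ as in Lemma 9 with $T_2(Y)\ge\sqrt{D/2}$. Since $U\ge1$, we may assume that $T_2(Y)$ exceeds a large absolute constant.

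Take the vectors from (F2). Those of norm at most $1/n$ contribute at most one to the Gaussian average. The others fall into $O(\log(2n))$ classes, each with norms in an interval $(a/2,a]$. One class therefore has Gaussian average at least $cT_2(Y)/\log(2n)$.

If this class has $m$ members, then $a\le2/\sqrt m$. After division by $a$, its members satisfy the hypothesis of (F3) with
$$\sigma=\frac{c\,T_2(Y)}{\sqrt m\,\log(2n)}.$$
The bound $h\ge c\sigma$ gives $\log(2/h)=O(\log(2n))$. Lemma 9 now yields
$$U\ge\frac{c\,T_2(Y)}{\log^{3.1}(2n)}\ge\frac{c\sqrt D}{\log^{3.1}(2n)}.\qquad\square$$

## 7 CONCLUSION

When misspecification comes from drift, the factor $\sqrt d$ of Takemura et al. can be replaced by the Euclidean distortion $D$, without knowledge of the drift radius. This holds for oblivious instances with bounded rewards. For $T\ge d^4$ and algorithms with a near-optimal first term, the new factor is optimal up to logarithms for every $\ell_p$ norm, and for every symmetric norm when $K\ge d$. In particular, the original factor is necessary for $\ell_1$ and $\ell_\infty$ arms and unnecessary for Euclidean arms.

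For arbitrary norms, our bounds leave a gap between $\sqrt D$ and $D$. We also leave open whether the whole curve $AB\approx D$ is attainable for $\ell_p$ norms, since our algorithm attains only its end with $A=\tilde O(\sqrt{\log K})$.
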